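# Weak Sharp Minima of Integral Functions: Definability and Genericity for Arbitrary Measures, with Applications to Stochastic and Semi-Infinite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum of a smooth function and the integral of a semialgebraic (or, more generally, definable) integrand against an arbitrary probability measure. The integrand is assumed locally Lipschitz in the decision variable, with integrable constants. Such a function need be neither definable nor subdifferentially regular. We prove that its sets of local weak sharp minima are nevertheless locally definable. For almost every linear perturbation, each local minimizer has quadratic growth and lies on a definable manifold, off which the function grows linearly and has no nearly critical points. Sample average approximations identify this manifold exactly after finitely many samples, almost surely. If the Lipschitz constants are square integrable, their minimizers are asymptotically normal. We also characterize local error bounds for integral residuals of semi-infinite complementarity problems with definable data.

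**Key words.** local weak sharp minima, integral functions, inf-differentiability, identifiable manifolds, o-minimal structures, stochastic programming, semi-infinite complementarity.

**AMS subject classifications.** 49J52, 90C31, 90C15, 90C34, 03C64.

## 1 Introduction

The subject of this paper is the sharp growth of functions defined by integration, when no smoothness or discreteness of the measure is assumed.

A point $x$ is a *local weak sharp minimum* of $f:\mathbb R^n\to\mathbb R$ if there are $\eta,\delta>0$ such that
$$\eta\,\operatorname{dist}(z,L_f(x))\le f(z)-f(x)\quad\text{for all } z\in B(x,\delta),\tag{1.1}$$
where $L_f(x):=\{z\mid f(z)=f(x)\}$. The notion is due to Ferris [16]. It was characterized for convex functions by Burke and Ferris [4] and for smooth semi-infinite programs by Zheng and Yang [29]. Mordukhovich, Xiu and Zhou [19] obtained primal and dual characterizations for subdifferentially regular functions with a property they called inf-differentiability. Parametric integrals are among their main examples, and they use an integral to penalize infinitely many constraints.

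Their criteria must be checked along the unknown level set, and regularity excludes complementarity residuals. It is therefore natural to ask what the level set can be, when a test at one point suffices, and how often sharp growth occurs.

For semialgebraic functions the last question has a well-known answer. Property (1.1) is too much to expect in general, but sharp growth away from a manifold is typical. After almost every linear perturbation, each local minimizer lies on an identifiable, or active, manifold in the sense of [13, 17]. This was proved by Bolte, Daniilidis and Lewis [2] for convex programs and by Drusvyatskiy, Ioffe and Lewis [11] without convexity.

That theorem does not apply to the functions of stochastic and semi-infinite optimization,
$$f(x)=f_0(x)+\int\varphi(x,s)\,d\mu(s),\tag{1.2}$$
even if $\varphi$ is semialgebraic. Up to a factor, every convex Lipschitz function of one variable has this form, with $f_0$ affine and $\varphi=|x-s|-|s|$. The integral is known to be definable for subanalytic integrands and densities [3, 6], but general measures destroy definability. Accordingly, asymptotic theories such as [8, 14] take an active manifold or a constraint qualification as a hypothesis. Identifiable manifolds can indeed be absent; see [28] and Example 4.6.

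We show that no such structure on $\mu$ is needed. Our assumption on (1.2) is the following.

**(A)** The function $f_0$ is $C^1$, the function $\varphi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is definable in an o-minimal structure, and $\mu$ is a Borel probability measure on $\mathbb R^m$. Both $\varphi(0,\cdot)$ and the Lipschitz constant $L_U(s)$ of $\varphi(\cdot,s)$ on each ball $U$ are $\mu$-integrable.

This covers hinge, quantile and absolute deviation losses, Lipschitz definable losses of ReLU networks, and Fischer–Burmeister residuals of polynomial systems, subject to moment conditions. Under (A) we prove the following.

1. At every local weak sharp minimum the level set is locally definable. It is a union of strata determined by finitely many of the functions $\varphi(\cdot,s)$ (Corollary 4.3).
2. There are countably many definable manifolds such that, at every point, $f$ is inf-differentiable relative to one of them. At a Fréchet critical point, sharp growth off that manifold is characterized by a test at the point alone (Theorems 3.6 and 4.1).
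3. For almost every $v$, every local minimizer of $f-\langle v,\cdot\rangle$ passes this test and has quadratic growth (Theorem 4.5).
4. For almost every $v$, the sampled minimizers near such a point eventually lie exactly on the manifold, almost surely. They are asymptotically normal if the $L_U$ are square integrable (Theorem 5.1).

The third result is the main one. It carries the existence of identifiable manifolds and the quadratic growth in [2, 11] over to arbitrary distributions. It does not assert that $f$ is smooth on the manifold near the minimizer, which may be false.

We build on several earlier ideas. Convergence of sample averages in the Lipschitz seminorm for definable integrands is due to Tian and Royset [24], and it fails for general convex integrands [23]. Our regularity condition along a manifold is close to those of Davis, Drusvyatskiy and Jiang [7]. Links between identifiability and linear growth appear in [7, 13, 18]. Lemma 4.4 is a relative of the generic nondegeneracy theorem of [12]. Exact recovery from finite samples when sharpness is assumed goes back to Shapiro and Homem-de-Mello [22]. For integrals of single ReLU units, E and Wojtowytsch [15] showed that singular sets lie in countably many affine subspaces, a precursor of our first result.

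Section 2 recalls the tools. Section 3 introduces nearly definable functions and stratifies them. Section 4 contains the characterization, structure and genericity theorems. Sections 5 and 6 give applications to stochastic programming and to semi-infinite problems, and Section 7 concludes.

## 2 Preliminaries from Generalized Differentiation and Tame Geometry

We follow the notation of [19, 21]. The closed unit ball is $B$, the projection onto a set $A$ is $P_A$, and $\operatorname{Lip}(f;U)$ is the least Lipschitz constant of $f$ on $U$. We write $f_v:=f-\langle v,\cdot\rangle$.

For locally Lipschitz $f$, the subderivative and the Fréchet subdifferential are
$$df(x)(w)=\liminf_{t\downarrow0}\frac{f(x+tw)-f(x)}t,\qquad \widehat\partial f(x)=\{v\mid\langle v,\cdot\rangle\le df(x)\}.$$
The Clarke subdifferential is denoted by $\overline\partial f(x)$. The proximal subdifferential $\partial_Pf(x)\subset\widehat\partial f(x)$ consists of those $v$ for which, with some $R\ge0$,
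$$f(z)\ge f(x)+\langle v,z-x\rangle-R\|z-x\|^2\quad\text{for } z \text{ near } x.$$
If $U$ is open and $\operatorname{Lip}(f-g;U)\le\varepsilon$, then for $z\in U$
$$\overline\partial f(z)\subset\overline\partial g(z)+\varepsilon B,\qquad |df(z)(w)-dg(z)(w)|\le\varepsilon\|w\|.\tag{2.1}$$

A *manifold* is an embedded $C^2$ submanifold $M\subset\mathbb R^n$ of constant dimension, with tangent and normal spaces $T_M(x)$ and $N_M(x)$. Near $x\in M$ the projection $P_M$ is single-valued, and $P_M(x+w)=x$ for small $w\in N_M(x)$.

Fix an o-minimal structure on the real field, for instance the semialgebraic sets. We use four standard facts.

**(D1)** Every definable set is a finite disjoint union of connected definable manifolds. A definable subset of a definable manifold $M$ either has interior in $M$ or has smaller dimension. A definable function on $M$ is continuous outside a nowhere dense subset [9, 10].

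**(D2)** A definable function $g$ on an open ball $U$ has an *adapted stratification* [10]. This is a finite partition of $U$ into connected definable manifolds on each of which $g$ is $C^1$, such that
$$M\ne M',\quad M\cap\operatorname{cl}M'\ne\emptyset\quad\Longrightarrow\quad M\subset\operatorname{cl}M',\quad \dim M<\dim M'.$$

**(D3)** A locally Lipschitz definable function $g$ is semismooth [1]. That is, at each point $u$ it is directionally differentiable and
$$\sup_{\zeta\in\overline\partial g(u+w)}|\langle\zeta,w\rangle-dg(u)(w)|=o(\|w\|)\quad\text{as } w\to0.$$

**(D4)** The fibers of a definable set form a Vapnik–Chervonenkis class [9, Chapter 5].

## 3 Nearly Definable Functions

The following class contains the functions (1.2) and retains enough of the geometry of definable functions.

**Definition 3.1 (near definability).** A function $f:\mathbb R^n\to\mathbb R$ is *nearly definable* if for every open ball $U$ and every $\varepsilon>0$ there is a definable Lipschitz function $g$ on $U$ with $\operatorname{Lip}(f-g;U)\le\varepsilon$.

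These functions form a vector space. It contains the $C^1$ functions, because polynomials are dense in $C^1$ on compact balls.

For independent samples $s_1,s_2,\dots$ from $\mu$, put
$$f^N(x):=f_0(x)+\frac1N\sum_{i=1}^N\varphi(x,s_i).$$
The convergence in the next statement is due to [24]. We include a short proof for our setting.

**Proposition 3.2 (near definability of integral functions).** *Under (A), almost surely $\operatorname{Lip}(f^N-f;U)\to0$ for every ball $U$. In particular, $f$ is nearly definable. If $L_U\in L^2(\mu)$, then*
$$\mathbb E\operatorname{Lip}(f^N-f;U)\le C\|L_U\|_{L^2(\mu)}N^{-1/2},\tag{3.1}$$
*where $C$ depends only on $\varphi$.*

**Proof.** Consider the countable class of functions
$$s\mapsto\frac{\varphi(y,s)-\varphi(z,s)}{\|y-z\|},\qquad y,z\in U\cap\mathbb Q^n,\quad y\ne z.$$
It has envelope $L_U$, and by (D4) its subgraphs form a Vapnik–Chervonenkis class. The supremum over this class of the difference between sample mean and expectation equals $\operatorname{Lip}(f^N-f;U)$. The uniform strong law and the maximal inequality for such classes [27, Theorems 2.4.3, 2.6.7, 2.14.1] give the convergence and (3.1). Countably many balls suffice. Finally, $f^N-f_0$ is definable and almost surely Lipschitz on $U$. ∎

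**Definition 3.3 (semismoothness along a manifold).** A locally Lipschitz function $f$ is *semismooth along $M$ at $x\in M$* if for every $\varepsilon>0$ there is $\delta>0$ such that
$$|\langle\zeta,z-u\rangle-df(x)(z-u)|\le\varepsilon\|z-u\|\tag{3.2}$$
for all $u\in M\cap B(x,\delta)$, $z\in B(x,\delta)$ and $\zeta\in\overline\partial f(z)$.

The property depends only on the germ of $M$ at $x$, and it passes to submanifolds through $x$. It is also unaffected by adding a linear function.

**Proposition 3.4 (inf-differentiability from semismoothness).** *Let $f$ be semismooth along $M$ at $x$.*

(i) *With $\varepsilon,\delta,u,z$ as in (3.2), we have $|f(z)-f(u)-df(x)(z-u)|\le\varepsilon\|z-u\|$.*

(ii) *We have $df(x)(a+w)=df(x)(a)+df(x)(w)$ for $a\in T_M(x)$ and $w\in\mathbb R^n$. In particular, $df(x)$ is linear on $T_M(x)$.*

(iii) *The function $f$ is inf-differentiable at $x$ relative to $M$ in the sense of [19]. In fact,*
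$$\frac{f(z)-f(u)-df(u)(z-u)}{\|z-u\|}\to0\quad\text{as } z,u\to x,\ u\in M,\ z\ne u.$$

**Proof.** By Lebourg's mean value theorem [5], $f(z)-f(u)=\langle\zeta,z-u\rangle$ for some $\zeta\in\overline\partial f(u+t(z-u))$ and $t\in(0,1)$. Applying (3.2) at this intermediate point and dividing by $t$ gives (i).

For (ii), take a curve $u(t)=x+ta+o(t)$ in $M$ and write
$$f(u(t)+tw)-f(x)=\big[f(u(t)+tw)-f(u(t))\big]+\big[f(u(t))-f(x)\big].$$
Apply (i) to each of the three differences, divide by $t$, and let $t\downarrow0$.

Finally, (i) implies $|df(u)(w)-df(x)(w)|\le\varepsilon\|w\|$ for $u\in M$ in the interior of $B(x,\delta)$. Combining this with (i) gives (iii). ∎

**Lemma 3.5 (finite partitions for definable functions).** *Let $g$ be definable and Lipschitz on an open ball $U$. Every definable set $A\subset U$ has a finite partition into definable manifolds $M$ such that $g$ is semismooth along $M$ at every point of $M$.*

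**Proof.** We use induction on $\dim A$. By (D1) we may assume that $A$ is a manifold. Let $G$ be the definable set of points at which $g$ is semismooth along $A$.

For $j\in\mathbb N$ and $u\in A$, let $\tau_j(u)$ be the supremum of those $t\in(0,1]$ for which $B(u,t)\subset U$ and
$$|\langle\zeta,w\rangle-dg(u)(w)|\le\|w\|/j\quad\text{whenever } \|w\|\le t,\ \zeta\in\overline\partial g(u+w).$$
The function $\tau_j$ is definable, and it is positive by (D3).

Suppose that all the functions $\tau_j$, and all the functions $u\mapsto dg(u)(w)$ with $w\in\mathbb Q^n$, are continuous on $A$ at $x$. Then each $\tau_j$ is bounded away from zero near $x$. The functions $dg(u)$ have a common Lipschitz constant, so $dg(u)\to dg(x)$ uniformly on $B$ as $u\to x$ in $A$. These two facts give (3.2), and hence $x\in G$.

By (D1), the set $A\setminus G$ is thus meager in $A$. By Baire's theorem it has no interior, so it is empty or of smaller dimension. Partition $G$ by (D1) and $A\setminus G$ by the induction hypothesis. ∎

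The next theorem is the main result of this section. Its point is the countability of the family, which is what makes a null-set argument possible later.

**Theorem 3.6 (countable stratification).** *Given countably many nearly definable functions, there is a countable family $\mathcal M$ of definable manifolds with the following property. Every $x\in\mathbb R^n$ lies on some $M\in\mathcal M$ along which all the given functions are semismooth at $x$.*

**Proof.** It suffices to treat the points of one open ball $U$. Choose definable Lipschitz functions $g_1,g_2,\dots$ on $U$ such that each given function is approximated arbitrarily well by members of this sequence in the seminorm $\operatorname{Lip}(\cdot\,;U)$.

Start from $\mathcal P_0=\{U\}$. Obtain $\mathcal P_j$ by applying Lemma 3.5 with $g_j$ to each member of $\mathcal P_{j-1}$. Let $\mathcal M$ be the union of these finite partitions.

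Fix $x\in U$, and let $M_j\in\mathcal P_j$ contain $x$. Then $M_1\supset M_2\supset\cdots$, so the dimensions are constant from some index $j_0$ on. Put $M:=M_{j_0}$. For $j\ge j_0$ the manifold $M_j$ is open in $M$, and for $j<j_0$ it contains $M$. Hence every $g_j$ is semismooth along $M$ at $x$.

Let $f$ be one of the given functions, let $\varepsilon>0$, and pick $j$ with $\operatorname{Lip}(f-g_j;U)\le\varepsilon$. By (2.1), inequality (3.2) for $g_j$ implies (3.2) for $f$ with $3\varepsilon$ in place of $\varepsilon$. ∎

## 4 Characterizations, Structure and Genericity of Weak Sharp Minima

We begin with primal and dual characterizations that involve a single point and need no subdifferential regularity. If $f$ is constant on $M$, property (i) below says that $x$ is a local weak sharp minimum whose level set is $M$ near $x$.

**Theorem 4.1 (point-based characterizations of sharpness off a manifold).** *Let $f$ be semismooth along $M$ at $x$, and let $0\in\widehat\partial f(x)$. The following are equivalent, where $\eta$ and $\delta$ denote suitable positive numbers.*

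(i) *For all $z\in B(x,\delta)$,*
$$f(z)\ge f(P_M(z))+\eta\operatorname{dist}(z,M).\tag{4.1}$$

(ii) *$df(x)(w)>0$ for all nonzero $w\in N_M(x)$.*

(iii) *$N_M(x)\cap\eta B\subset\widehat\partial f(x)$.*

(iv) *$\langle\zeta,z-P_M(z)\rangle\ge\eta\operatorname{dist}(z,M)$ for all $z\in B(x,\delta)$ and $\zeta\in\overline\partial f(z)$.*

(v) *$M$ is identifiable: $\operatorname{dist}(0,\overline\partial f(z))\ge\eta$ for all $z\in B(x,\delta)\setminus M$.*

**Proof.** If $M$ is open, all five statements hold trivially. Otherwise let $Q$ be the orthogonal projection onto $N_M(x)$. The function $df(x)$ is nonnegative and, by Proposition 3.4(ii), linear on $T_M(x)$. Hence it vanishes there, and $df(x)(w)=df(x)(Qw)$. Thus (ii) and (iii) both say that
$$df(x)(w)\ge c\|Qw\|\quad\text{for some } c>0 \text{ and all } w.$$

Assume this inequality. For $z$ near $x$ and $u=P_M(z)$ we have $z-u\in N_M(u)$, and so $\|Q(z-u)\|\ge\frac34\|z-u\|$. Now (3.2) and Proposition 3.4(i) with $\varepsilon=c/4$ yield (iv) and (i) with $\eta=c/2$.

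Clearly (iv) implies (v). Taking $z=x+tw$ with $w\in N_M(x)$ shows that (i) implies (ii).

It remains to derive (ii) from (v). Suppose that $df(x)(w)=0$ for a unit vector $w\in N_M(x)$. Since $df(x)\ge0$,
$$\varepsilon_t:=f(x+tw)-\min_{B(x,2t)}f=o(t).$$
Ekeland's principle on $B(x,2t)$ gives points $z_t\in B(x+tw,t/2)$ with $\operatorname{dist}(0,\overline\partial f(z_t))\le2\varepsilon_t/t$. For small $t$ we have $\operatorname{dist}(x+tw,M)=t$, so $z_t\notin M$. This contradicts (v). ∎

Next we determine the sets off which sharp growth can occur. Let $S$ be a relatively closed subset of an open ball $U$. A vector $w$ is a *proximal normal* to $S$ at $u\in S$ if $\operatorname{dist}(u+tw,S)=t\|w\|$ for small $t>0$. We call $S$ an *$\eta$-ridge of $f$ in $U$* if
$$df(u)(w)+df(u)(-w)\ge\eta\|w\|\tag{4.2}$$
for all $u\in S$ and all proximal normals $w$ to $S$ at $u$.

**Theorem 4.2 (rigidity of ridges).** *Let $S$ be an $\eta$-ridge of $f$ in $U$. Let $g$ be definable and Lipschitz on $U$, let $f_0$ be $C^1$, and suppose that*
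$$\varepsilon:=\operatorname{Lip}(f-f_0-g;U)<\eta/2.$$
*Then $S$ is a union of strata of any stratification adapted to $g$.*

**Proof.** Suppose not. Among the strata that meet $S$ without being contained in it, let $M$ have the largest dimension. Since $M$ is connected and $S$ is closed in $U$, there is a point $p\in S\cap M$ in the closure of $M\setminus S$.

Let $M'\ne M$ be a stratum with $p\in\operatorname{cl}M'$. Then $M\subset\operatorname{cl}M'$ and $\dim M'>\dim M$. If $M'$ met $S$, it would lie in $S$ by the choice of $M$, and then so would $M$. Hence $M'$ misses $S$. It follows that $S\subset M$ near $p$.

Take $z_k\in M\setminus S$ with $z_k\to p$, and let $u_k$ be a nearest point to $z_k$ in $S$. Then $u_k\to p$ and $u_k\in M$ for large $k$. The vector $w_k:=(z_k-u_k)/\|z_k-u_k\|$ is a proximal normal to $S$ at $u_k$. It is also a unit secant of $M$, so $\operatorname{dist}(w_k,T_M(u_k))\to0$.

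Because $g$ is Lipschitz and its restriction to $M$ is $C^1$, we have $dg(u_k)(a)+dg(u_k)(-a)=0$ for $a\in T_M(u_k)$. The term $f_0$ contributes nothing to the left side of (4.2). Therefore
$$\eta\le df(u_k)(w_k)+df(u_k)(-w_k)\le2\varepsilon+2\operatorname{Lip}(g;U)\operatorname{dist}(w_k,T_M(u_k)).$$
Letting $k\to\infty$ gives $\eta\le2\varepsilon$, a contradiction. ∎

**Corollary 4.3 (definability of weak sharp minima).** *Let $f$ be nearly definable. Suppose that either (1.1) holds and $S:=L_f(x)$, or (4.1) holds for some $f_v$ and some manifold $S:=M\ni x$. Then $S\cap U$ is definable for every small open ball $U$ centered at $x$.*

*If $f$ has the form (1.2) and satisfies (A), then moreover:*

(i) *There are $s_1,\dots,s_N$ such that $S\cap U$ is a union of strata of any stratification of $U$ adapted to $\sum_i\varphi(\cdot,s_i)$. If $L_U\in L^2(\mu)$, one can take $N\le1+C\|L_U\|_{L^2(\mu)}^2/\eta^2$, where $C$ depends only on $\varphi$.*

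(ii) *If every $\varphi(\cdot,s)$ is piecewise affine, then near $x$ the set $S$ is a finite union of polyhedra. In the manifold case it is locally an affine subspace.*

**Proof.** Let $u\in S\cap U$, and let $w$ be a proximal normal there. Under (1.1) we have $df(u)(w)\ge\eta\|w\|$ and $df(u)(-w)\ge0$. Under (4.1) we have $df_v(u)(\pm w)\ge\eta\|w\|$. In both cases $S\cap U$ is an $\eta$-ridge of $f$, and Theorem 4.2 with (D2) gives its definability.

For (i), take $g=f^N-f_0$ and use Proposition 3.2. For (ii), use a hyperplane arrangement on whose cells $g$ is affine. The intersections of these cells with $U$ form an adapted stratification. Finally, a manifold that is locally a finite union of polyhedra is locally a cone with vertex $x$, so it coincides near $x$ with $x+T_M(x)$. ∎

Conversely, every nonempty closed definable set is the set of weak sharp minima of its distance function. So Corollary 4.3 describes exactly, near each point, the level sets that can occur for nearly definable functions.

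We turn to genericity. The next lemma uses no definability.

**Lemma 4.4 (generic slack in normal directions).** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and let $M$ be a manifold. For almost every $v\in\mathbb R^n$ the following holds: if $x\in M$ and $v\in\partial_Pf(x)$, then*
$$v+(N_M(x)\cap\eta B)\subset\partial_Pf(x)\quad\text{for some }\eta>0.$$

**Proof.** Let $k=\dim M$; there is nothing to prove if $k=n$. Cover $M$ by countably many compact pieces $E\subset M$ of diameter at most one. We choose them so that, in suitable orthogonal coordinates,
$$E=\{(y,\psi(y))\mid y\in D\},$$
where $D\subset\mathbb R^k$ is a closed ball and $\psi$ is $C^2$ near $D$.

For $R\in\mathbb N$, let $\Gamma$ be the compact set of pairs $(x,v)\in E\times RB$ such that
$$f(z)\ge f(x)+\langle v,z-x\rangle-R\|z-x\|^2\quad\text{for all } z\in B(x,1).$$
Every pair with $x\in M$ and $v\in\partial_Pf(x)$ belongs to one of these countably many sets. So we fix $\Gamma$. For each $x$, the set $\{v\mid(x,v)\in\Gamma\}$ is a convex subset of $\partial_Pf(x)$.

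For $(x,v)\in\Gamma$ write
$$x=(y,\psi(y)),\qquad v=(a,b),\qquad p:=a+\nabla\psi(y)^Tb.$$
Adding the defining inequalities for two pairs in $\Gamma$ gives
$$\langle v-v',x-x'\rangle\ge-2R\|x-x'\|^2.$$
By Taylor's formula, uniformly on $\Gamma$,
$$\langle v-v',x-x'\rangle=\langle p-p',y-y'\rangle+O(\|y-y'\|^2).$$
Hence $\langle p-p',y-y'\rangle\ge-C\|y-y'\|^2$ for some constant $C$. Putting $q:=p+(C+1)y$, we obtain $\|y-y'\|\le\|q-q'\|$.

Let $A\subset\mathbb R^k\times\mathbb R^{n-k}$ be the compact set of all pairs $(q,b)$ that arise in this way. On $A$, the point $y=y(q)$ is a Lipschitz function of $q$ alone. Consequently
$$v=\Psi(q,b):=\big(q-(C+1)y(q)-\nabla\psi(y(q))^Tb,\ b\big)$$
is a Lipschitz function on $A$.

For fixed $q$ the point $x$ is fixed and $\Psi(q,\cdot)$ is affine. Thus the section $A_q:=\{b\mid(q,b)\in A\}$ is convex, and its boundary is null in $\mathbb R^{n-k}$. The set
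$$A_0:=\{(q,b)\in A\mid b\notin\operatorname{int}A_q\}$$
is Borel, since its complement in $A$ is the union over $j$ of the closed sets $\{(q,b)\mid B(b,1/j)\subset A_q\}$. By Fubini's theorem $A_0$ is null, and hence so is $\Psi(A_0)$.

Now let $(x,v)\in\Gamma$ with $v\notin\Psi(A_0)$. Then $b\in\operatorname{int}A_q$, so
$$\big(x,\ v+(-\nabla\psi(y)^T\beta,\beta)\big)\in\Gamma\quad\text{for all small }\beta\in\mathbb R^{n-k}.$$
The vectors $(-\nabla\psi(y)^T\beta,\beta)$ with $\beta$ small fill a neighborhood of the origin in $N_M(x)$. ∎

**Theorem 4.5 (generic sharpness off definable manifolds).** *Let $f$ be nearly definable, for example a function (1.2) satisfying (A). For almost every $v\in\mathbb R^n$ and every $x$ with $v\in\partial_Pf(x)$, there is a definable manifold $M\ni x$ such that:*

(a) *$f$ is semismooth along $M$ at $x$. The same can be required of countably many other nearly definable functions given in advance.*

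(b) *$f_v$ has all the properties (i)–(v) of Theorem 4.1.*

*This applies to every local minimizer $x$ of $f_v$. For such $x$ we also have:*

(c) *There are a closed ball $K$ with $x\in\operatorname{int}K$ and a number $c>0$ such that*
$$f_v(z)\ge f_v(x)+c\|z-x\|^2\quad\text{for all } z\in K.\tag{4.3}$$
*Moreover, the function $h(v'):=\max_{z\in K}\{\langle v',z\rangle-f(z)\}$ has an expansion*
$$h(v+\xi)=h(v)+\langle x,\xi\rangle+\tfrac12\langle H\xi,\xi\rangle+o(\|\xi\|^2)\tag{4.4}$$
*with a symmetric positive semidefinite matrix $H$.*

**Proof.** Take the family $\mathcal M$ of Theorem 3.6, and discard the null set of Lemma 4.4 for each of its members. For each closed ball $K$ with rational center and radius, the corresponding function $h$ is finite and convex. By Alexandrov's theorem it has a second-order expansion almost everywhere. Discard these countably many exceptional sets as well.

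Let $v$ be one of the remaining vectors, and let $v\in\partial_Pf(x)$. Theorem 3.6 supplies $M\in\mathcal M$ satisfying (a). By Lemma 4.4,
$$N_M(x)\cap\eta B\subset\partial_Pf_v(x)\subset\widehat\partial f_v(x).$$
This is condition (iii) of Theorem 4.1, so (b) follows.

If $x$ is a local minimizer of $f_v$, it minimizes $f_v$ over some rational ball $K$ with $x\in\operatorname{int}K$. Then $x\in\partial h(v)$, which gives (4.4). Hence $h(v+\xi)\le h(v)+\langle x,\xi\rangle+C\|\xi\|^2$ for small $\xi$.

For $z\in K$ we have $f(z)\ge\langle v+\xi,z\rangle-h(v+\xi)$, and therefore
$$f_v(z)-f_v(x)\ge\langle\xi,z-x\rangle-C\|\xi\|^2.$$
Taking $\xi=t(z-x)$ with a fixed small $t>0$ proves (4.3). ∎

If $f$ is weakly convex, then $\partial_Pf=\overline\partial f$, so (a) and (b) hold at every critical point of $f_v$. A closed definable constraint set $X$ is covered too. Indeed, a local minimizer of $f_v$ on $X$ is a local minimizer of $f_v+\lambda\operatorname{dist}(\cdot,X)$ for some $\lambda\in\mathbb N$, and Theorem 4.5 applies to each of these functions.

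Two examples show that the hypotheses matter.

**Example 4.6 (convex integrands with smooth pieces do not suffice).** Let $C\subset[0,1]$ be compact and nowhere dense, of positive measure. Let $\chi\ge0$ be a $C^\infty$ function that vanishes exactly on $C$ and satisfies $|\chi''|\le1$. Put
$$f(x,y):=\int_0^1\big(x^2+|y-s\chi(x)|\big)\,ds.$$
Each integrand is the maximum of two smooth convex functions. For $a\in C$ we have $df(a,0)(w)=2aw_1+|w_2|$. So $(a,0)$ minimizes $f_v$ for $v=(2a,b)$ with $|b|<1$, and these vectors $v$ form a set of positive measure.

At a point $(a',t\chi(a'))$ with $a'\notin C$ and $0<t<1$, the function $f$ is smooth, with gradient $(2a'+O(|\chi'(a')|),\,2t-1)$. This tends to $v$ as $a'\to a$ and $t\to(b+1)/2$. Thus a manifold identifiable for $f_v$ at $(a,0)$ contains an open subset of the plane and has dimension two. Since $df(a,0)$ is not linear, $f$ is not semismooth along it. The conclusion of Theorem 4.5 fails.

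**Example 4.7 (growth of higher order does not force definability).** Fix $\gamma>1$. Put $T_j(x):=\operatorname{dist}(x,\mathbb R\setminus(2^{-j-1},2^{-j}))$ and
$$f(x):=\max\{0,-x,x-1\}+\sum_{j\ge0}2^{-j(\gamma-1)}T_j(x).$$
After normalizing the weights, this is an integral satisfying (A) with a semialgebraic integrand. Its set of minimizers is $S=\{0\}\cup\{2^{-j}\mid j\ge0\}$, and $f\ge\operatorname{dist}(\cdot,S)^\gamma$ on $[-1,1]$. The set $S$ is not definable near $0$.

## 5 Applications to Stochastic Programming

We now minimize the sample average $f^N_v:=f^N-\langle v,\cdot\rangle$. Asymptotic normality is usually derived from smoothness of the expectation near the solution together with nondegeneracy assumptions. For almost every $v$, neither has to be assumed.

**Theorem 5.1 (finite identification and asymptotic normality).** *Assume (A). For almost every $v$ and every local minimizer $x$ of $f_v$, there are $M$, $K$ and $H$ as in Theorem 4.5 and a number $\delta>0$ with the following properties. Let $x_N$ be a measurable choice of minimizer of $f_v^N$ over $K$.*

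(i) *Almost surely $x_N\to x$, and for all large $N$ the manifold $M$ contains $x_N$ and every Clarke critical point of $f_v^N$ in $B(x,\delta)$.*

(ii) *For $\mu$-almost every $s$, the restriction of $\varphi(\cdot,s)$ to $M$ is differentiable at $x$, with gradient $\dot\varphi(s)\in T_M(x)$.*

(iii) *If $L_U\in L^2(\mu)$ for every ball $U$, then $\sqrt N(x_N-x)$ converges in distribution to the possibly degenerate normal law $\mathcal N(0,H\Sigma H)$. Here $\Sigma$ is the covariance matrix of $\dot\varphi$.*

**Proof.** For each box $I\subset\mathbb R^m$ with rational vertices, the function $f_I:=\int_I\varphi(\cdot,s)\,d\mu(s)$ is nearly definable. Apply Theorem 4.5 to $f$, with the $f_I$ as the additional functions in (a). Let $\eta,\delta$ be the constants of Theorem 4.1(v) for $f_v$. Let $U$ be an open ball containing $K$ and $B(x,\delta)$, and put
$$D_N:=f^N-f,\qquad \varepsilon_N:=\operatorname{Lip}(D_N;U).$$

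(i) By (4.3) and the minimality of $x_N$,
$$c\|x_N-x\|^2\le D_N(x)-D_N(x_N)\le\varepsilon_N\|x_N-x\|.$$
So $\|x_N-x\|\le\varepsilon_N/c\to0$ almost surely. If $z\in B(x,\delta)$ and $0\in\overline\partial f_v^N(z)$, then $\operatorname{dist}(0,\overline\partial f_v(z))\le\varepsilon_N$ by (2.1). Hence $z\in M$ as soon as $\varepsilon_N<\eta$. For large $N$ this applies to $x_N$, which is then interior to $K$.

(ii) Write $T:=T_M(x)$, and let $\ell_s$ be the directional derivative of $\varphi(\cdot,s)$ at $x$. It exists for almost every $s$ by (D3). By dominated convergence,
$$df_I(x)(w)=\int_I\ell_s(w)\,d\mu(s),$$
and this is linear in $w\in T$ by Proposition 3.4(ii).

Fix a basis $e_1,\dots,e_k$ of $T$ and rational numbers $t_i$. The function $s\mapsto\ell_s(\sum t_ie_i)-\sum t_i\ell_s(e_i)$ has zero integral over every rational box, so it vanishes almost everywhere. By continuity, $\ell_s$ is linear on $T$ for almost every $s$. For a Lipschitz function this gives differentiability along $M$ at $x$.

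(iii) Put
$$Z_N:=N^{-1/2}\sum_{i=1}^N\big(\dot\varphi(s_i)-\mathbb E\dot\varphi\big)\in T,\qquad v_N:=v-N^{-1/2}Z_N.$$
Then $Z_N$ converges in distribution to $\mathcal N(0,\Sigma)$. Let $y_N$ be a measurable minimizer of $f_{v_N}$ over $K$. The argument in (i), together with (3.1), shows that $x_N-x$ and $y_N-x$ are $O_P(N^{-1/2})$. It also shows that both points lie on $M$ with probability tending to one.

Parametrize $M$ near $x$ by its orthogonal projection onto $x+T$. In this chart the integrands have a square integrable Lipschitz constant and are almost surely differentiable at the origin. Under these conditions the linearization lemma for empirical processes [26, Lemma 19.31] gives
$$D_N(z_N)-D_N(x)=N^{-1/2}\langle Z_N,z_N-x\rangle+o_P(1/N)$$
for any random points $z_N\in M$ with $z_N-x=O_P(N^{-1/2})$.

Apply this to $x_N$ and $y_N$, and use $f_v^N(x_N)\le f_v^N(y_N)$. We get
$$f_{v_N}(x_N)\le f_{v_N}(y_N)+o_P(1/N)=-h(v_N)+o_P(1/N).$$
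Hence, for each fixed $\xi\in\mathbb R^n$,
$$h(v_N+N^{-1/2}\xi)\ge N^{-1/2}\langle\xi,x_N\rangle-f_{v_N}(x_N)\ge h(v_N)+N^{-1/2}\langle\xi,x_N\rangle-o_P(1/N).$$
Expanding both values of $h$ by (4.4) and multiplying by $N$ yields
$$\big\langle\xi,\ \sqrt N(x_N-x)+HZ_N\big\rangle\le\tfrac12\langle H\xi,\xi\rangle+o_P(1).$$
Let $\xi$ run through $\pm t$ times the coordinate vectors, with $t>0$ arbitrarily small. This gives $\sqrt N(x_N-x)=-HZ_N+o_P(1)$, which proves (iii). ∎

For piecewise affine losses, Corollary 4.3(ii) shows that the manifold identified in Theorem 5.1 is locally an affine subspace, whatever the distribution.

## 6 Applications to Semi-Infinite Optimization and Complementarity

Let $\Omega$ be a compact metric space and $\mu$ a Borel probability measure with support $\Omega$. We say that a mapping on $\mathbb R^n\times\Omega$ is *of definable type* if it has the form $G(x,a(s))$, where $G$ is definable and $C^1$ and $a:\Omega\to\mathbb R^m$ is continuous. Polynomials in $x$ of bounded degree with continuous coefficients are of this type. The preceding results apply after replacing $\mu$ by its image under $a$.

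Consider first the problem of minimizing a $C^1$ function $f_0$ over
$$X:=\{x\mid g(x,s)\le0\ \text{ for all } s\in\Omega\},$$
with $g$ of definable type. Following [19], a point $x\in X$ is a *SIP local weak sharp minimum* if, for $z$ near $x$,
$$\eta\operatorname{dist}(z,L_{f_0}(x)\cap X)\le f_0(z)-f_0(x)+\int_\Omega[g(z,s)]_+\,d\mu(s).$$
This is (1.1) for the penalty function, which satisfies (A) and whose level set near $x$ is $L_{f_0}(x)\cap X$. By Corollary 4.3, this set is then definable near $x$, although neither $f_0$ nor $X$ need be. Theorems 4.5 and 5.1 apply to the penalty function as well.

Next let $F:\mathbb R^n\times\Omega\to\mathbb R^n$ be of definable type. Let $S$ be the solution set of the semi-infinite complementarity problem
$$x\ge0,\quad F(x,s)\ge0,\quad x^TF(x,s)=0\quad\text{for all } s\in\Omega.\tag{6.1}$$
Let $\Phi(x,s)$ have the Fischer–Burmeister components $\sqrt{x_i^2+F_i(x,s)^2}-x_i-F_i(x,s)$.

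The squared residual of [19, Section 6] is $O(\operatorname{dist}(\cdot,S)^2)$ on bounded sets, so it has a Lipschitzian error bound only at interior points of $S$. We use instead the generally nonregular residuals
$$r(x):=\int_\Omega\|\Phi(x,s)\|\,d\mu(s),\qquad r^N(x):=\frac1N\sum_{i=1}^N\|\Phi(x,s_i)\|.$$
The zero set of $r$ is $S$. The zero set $S_N\supset S$ of $r^N$ is the solution set of the sampled subsystem of (6.1). A residual has a *local error bound* at one of its zeros if that point is a local weak sharp minimum of it.

**Theorem 6.1 (local error bounds for semi-infinite complementarity).** *For $F$ of definable type and $x\in S$, the following are equivalent.*

(i) *The residual $r$ has a local error bound at $x$.*

(ii) *There are $\eta,\delta>0$ such that, almost surely for all large $N$, we have $r^N\ge\eta\operatorname{dist}(\cdot,S)$ on $B(x,\delta)$.*

(iii) *For some $N$, with positive probability, $S_N$ coincides with $S$ near $x$ and $r^N$ has a local error bound at $x$.*

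*If $F$ is affine in $x$, the requirement on $r^N$ in (iii) may be omitted.*

**Proof.** Assume $r\ge2\eta\operatorname{dist}(\cdot,S)$ on $B(x,\delta)$. For $z$ in this ball, a nearest point $u\in S$ lies in $B(x,2\delta)$, and $r(u)=r^N(u)=0$. Thus
$$r^N(z)\ge r(z)-\operatorname{Lip}(r^N-r;B(x,2\delta))\operatorname{dist}(z,S).$$
So (ii) follows from Proposition 3.2. Clearly (ii) implies (iii).

The event in (iii) is the union over $j\in\mathbb N$ of the events
$$\{r^N\ge j^{-1}\operatorname{dist}(\cdot,S)\ \text{ on } B(x,1/j)\}.$$
If (iii) holds, one of them has probability $p>0$. Since $r^N\ge0$, taking expectations gives $r\ge pj^{-1}\operatorname{dist}(\cdot,S)$ on $B(x,1/j)$, which is (i).

Finally, $\|\Phi(x,s)\|$ is comparable to $\|\min\{x,F(x,s)\}\|$ with absolute constants [25]. If $F$ is affine in $x$, the mapping $x\mapsto(\min\{x,F(x,s_i)\})_{i\le N}$ is piecewise affine. It therefore has a local error bound at each of its zeros by Robinson's theorem [20]. ∎

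## 7 Concluding Remarks

Integration against a general measure destroys the definability of a function. Under (A), it preserves the definability of the sets off which the function grows sharply, and it preserves the genericity of such growth. For these functions, inf-differentiability relative to a definable manifold is automatic, and for almost every linear perturbation sharpness off that manifold holds at every local minimizer.

The results have limits. The function is shown to be strictly differentiable along $M$ only at the point $x$. More cannot be expected, as $\int|x-s|\,d\mu(s)$ shows when $\mu$ has both a dense set of atoms and an absolutely continuous part. Theorem 4.5 covers proximal critical points, but not all Clarke critical points of a nonregular function. It also says nothing about a prescribed perturbation, whereas Corollary 4.3 needs no genericity. Whether stochastic subgradient methods share the generic normality of Theorem 5.1 under assumptions this weak is a question we leave open.
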